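# The observation window for blind identification of sparse stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion runs on an unobserved two-block stochastic block model, and a few snapshots are taken at time $T$. We determine how sparse the network can be, and at which times it must be observed, for the values at a node to reveal its block. For mean degree $d\sim\gamma\ln n$ and $T\sim\tau\ln n$, the good values of $\tau$ form an explicit interval. Inside it, the ratio of two snapshots classifies almost every node. Outside it, apart from critical cases, $n^c$ snapshots at $n^c$ random nodes are asymptotically independent of the labels of those nodes, and no node-wise rule of moderate complexity beats chance on the whole network. If $\gamma>1/4$, good times exist for every block contrast $\mu$. For smaller $\gamma$ they exist above a critical contrast, which equals $\cos(\pi\gamma)$ when $1/(2\gamma)$ is an integer. Two snapshots can therefore succeed even when the leading eigenvectors of the diffusion operator are uncorrelated with the blocks. If $d=o(\ln n)$, no time $T=O(\ln n)$ is good, however large the signal-to-noise ratio.

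## 1. Introduction

Schaub, Segarra and Tsitsiklis [1] proposed to infer the blocks of a stochastic block model (SBM) from snapshots
$$x_T^{(i)}=L^Tx_0^{(i)},\qquad i=1,\dots,s. \tag{1.1}$$
Here $L=D^{-1/2}AD^{-1/2}$ is the normalized adjacency matrix of an unobserved network on $n$ nodes, and the initial states are unobserved white noise. Their guarantees require expected degrees above $27\ln n$. We ask: *how sparse can the network be before its blocks stop showing in the snapshots, and at which times do they show?*

### 1.1. Motivation

In a sparse network, the leading eigenvectors of $L$ concentrate on small dangling trees. An analyst who knows the edges can regularize $L$ or use another matrix. A blind observer cannot, because the dynamics chooses the matrix.

Since (1.1) is a power iteration, one might expect blind identification to fail as soon as the leading eigenvectors do. It does not. A dangling tree can hold most of the energy of a snapshot while having very little effect on a typical node. Small trees are common but decay quickly, whereas large trees decay slowly but are rare. The blocks can show during the interval between these two sources of noise.

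### 1.2. Contributions

First, we find both ends of this interval and give an algorithm that succeeds throughout it with two snapshots (Theorem 4.1).

Second, we deduce the threshold for a good observation time to exist (Corollary 4.2), and show that none exists at sublogarithmic degree (Theorem 4.3).

Finally, our converse holds for all estimators when a random sample of nodes is observed. When all nodes are observed, it holds for all node-wise rules of VC dimension up to a small power of $n$, including the algorithm of [1] (Corollary 4.4).

### 1.3. Related work

Blind community detection has also been studied for low-rank excitations [2] and for networks that are redrawn for each snapshot [3]. Like [1], these works estimate a leading eigenspace of a covariance matrix.

The closest positive result is due to Becchetti et al. [4]. They show that averaging dynamics recovers two blocks when the degree is at least logarithmic. Their analysis needs the block vector to be close to the second eigenvector of the transition matrix. Theorem 4.1 reaches a regime where this is false, and it comes with a matching converse.

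Clustering by a stopped power iteration goes back to Lin and Cohen [5], and early stopping is a known form of regularization [6]. The entrywise ratio in our algorithm is borrowed from Jin's SCORE method [7].

Hoffman, Kahle and Paquette [8] showed that the nontrivial spectrum of $L$ on the Erdős–Rényi giant component stops concentrating at degree $\frac12\ln n$. They conjectured further transitions at $\frac1k\ln n$. We use their splitting into nodes of low and high degree, and their bound on the coupling between the two. Ducatez and Rivier [9] showed that dangling paths determine the gap of the combinatorial Laplacian. The damage done to spectral clustering by dangling sets is discussed in [10, 11]. These works concern eigenvalues and eigenvectors. Our thresholds concern typical entries of $L^Tx_0$, and their values are different.

### 1.4. Outline

Sections 2 and 3 give notation and the problem. Section 4 states the results and explains the ideas. Section 5 contains the proofs, and Section 6 lists what remains open. Two auxiliary lemmas are proved in the Appendix.

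## 2. Preliminaries

### 2.1. Networks

Let $d_v$ be the degree of node $v$, and let $\Delta=\max\{1,\max_v d_v\}$. An isolated node keeps its value, so $L_{vv}=1$ there. If $P$ is the transition matrix of the random walk, then $(L^t)_{vw}=\sqrt{d_v/d_w}\,P^t(v,w)$ for non-isolated nodes. Thus $\|L\|\le1$, and the row sums of $L^t$ are at most $\sqrt\Delta$.

We write $B_v$ for row $v$ of a matrix $B$, and $\|\cdot\|$ for Euclidean and spectral norms. We also use
$$\|B\|_{1,1}=\sum_{v,w}|B_{vw}|,\qquad \|B\|_{2,1}=\sum_v\|B_v\|\le\min\{\|B\|_{1,1},\sqrt n\,\|B\|_F\}.$$
Positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2. The stochastic block model

Fix labels $\sigma\in\{\pm1\}^n$ with $\sum_v\sigma_v=0$. Distinct nodes $v,w$ are linked independently with probability $\frac dn(1+\mu\sigma_v\sigma_w)$. This is the two-block planted partition model of [1], without self-loops. Its signal-to-noise ratio is $d\mu^2$. Throughout, $0<|\mu|<1$ is fixed and
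$$d\ge1,\qquad d/\ln n\to\gamma\in[0,\infty).$$

### 2.3. Traps

A *tail of length $j$ at $w$* is a path $w,w_1,\dots,w_j$ such that $w_1,\dots,w_j$ have no other edges. Put
$$\rho_j=\cos\frac{\pi}{2j}.$$

**Lemma 2.1.** *Let $K$ induce a tree on $j\ge2$ nodes, with at least one edge leaving $K$. Then $\|L_{KK}\|\le\rho_j$. If $K=\{w_1,\dots,w_j\}$ is a tail, every row of $(L_{KK})^t$ has norm at least $c_j\rho_j^t$, where $c_j>0$ depends only on $j$.*

For $\gamma>0$, set $J=\lfloor1/\gamma\rfloor$ and $\theta=d/\ln d$. A node is *light* if $d_v\le\theta$, and *heavy* otherwise. A *trap* is a connected component of the subgraph induced by the light nodes.

**Lemma 2.2.** *If $\gamma>0$, the following hold w.h.p.*

*(a) $\Delta\le Cd$ and $\|A-\frac dn(\mathbf 1\mathbf 1^\top+\mu\sigma\sigma^\top)\|\le C\sqrt d$.*

*(b) Every trap is a tree with at most $J$ nodes, and no node has more than $J$ light neighbors. At most $N_j=n^{1-j\gamma+o(1)}$ nodes lie in traps of size $j$.*

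*(c) Any two nonempty sets $U,U'$ of heavy nodes are joined by a path of heavy nodes of length at most $[\ln(n/|U|)+\ln(n/|U'|)+o(\ln n)]/\ln d$.*

*(d) If $j\ge2$ and $j\gamma<1$, at least $n^{1-j\gamma-o(1)}$ heavy nodes carry a tail of length $j$.*

## 3. The blind identification problem

We observe (1.1) with independent initial states $x_0^{(i)}\sim N(0,I)$, independent of $A$. Throughout, $T\ge1$ and
$$T/\ln n\to\tau\in[0,\infty).$$
This is the natural time scale, since at later times the block signal $|\mu|^T$ is smaller than every inverse power of $n$.

For the converse we also give the observer the degrees. The *record* of node $v$ is
$$R_v=\big(d_v,\ x_T^{(1)}(v),\dots,x_T^{(s)}(v)\big).$$
Let $v_1,\dots,v_m$ be independent uniformly random nodes.

**Definition 3.1.** The blocks are *hidden* if there is $c>0$ such that the following holds for all $m,s\le n^c$. The joint law of $(R_{v_i})_{i\le m}$ and $(\sigma_{v_i})_{i\le m}$ is within $o(1)$, in total variation, of the product of its two marginals.

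When the blocks are hidden, no estimator based on these records can tell better than chance whether $v_1$ and $v_2$ share a block.

## 4. Partition recovery

### 4.1. Main results

**Algorithm 1.** Given two snapshots, sort the observed nodes by $x_T^{(1)}(v)/x_T^{(2)}(v)$. Output the lower and upper halves.

The algorithm does not need to know $T$, $d$ or $\mu$. We say that it *succeeds* if w.h.p. it misclassifies a fraction $o(1)$ of the nodes, up to exchanging the labels. We require this both on the whole network and on any $m\to\infty$ random nodes.

For $\gamma>0$, define
$$\Gamma(\tau)=\min_{2\le j\le J}\Big\{j\gamma-\frac12+\tau\ln\frac{|\mu|}{\rho_j}\Big\},$$
with $\Gamma=+\infty$ if $J\le1$. This function is concave, so $\{\tau:\Gamma(\tau)>0\}$ is an interval.

**Theorem 4.1 (Observation window).** *Let $\gamma>0$.*

*(a) If $\Gamma(\tau)>0$ and $\liminf T\ln d/\ln n>1$, Algorithm 1 succeeds.*

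*(b) If $\limsup T\ln d/\ln n<1$, the blocks are hidden.*

*(c) If $\Gamma(\tau)<0$ and $1/\gamma$ is not an integer, the blocks are hidden.*

To decide when the window is nonempty, set $\mu_*(\gamma)=0$ for $\gamma>1/4$. For $0<\gamma\le1/4$, write $1/(2\gamma)=i+p$ with $i$ an integer and $0\le p<1$, and set
$$\mu_*(\gamma)=\rho_i^{\,1-p}\rho_{i+1}^{\,p}.$$
When $p=0$, this equals $\cos(\pi\gamma)$.

**Corollary 4.2 (Threshold).** *Let $\gamma>0$. If $|\mu|>\mu_*(\gamma)$, Algorithm 1 succeeds at the time*
$$T=\lceil2\ln n/\ln d\rceil\quad\text{if }\gamma>\tfrac14,\qquad T=\lceil d/\ln(\rho_{i+1}/\rho_i)\rceil\quad\text{if }\gamma\le\tfrac14 .$$
*If $|\mu|<\mu_*(\gamma)$ and $1/\gamma$ is not an integer, the blocks are hidden for every $\tau\in[0,\infty)$.*

The recommended time does not depend on $\mu$. For all $|\mu|<1/\sqrt2$, the critical degree is $\frac14\ln n$.

**Theorem 4.3 (Sublogarithmic degree).** *If $1\le d=o(\ln n)$, the blocks are hidden for every $\mu$ and every $\tau\in[0,\infty)$.*

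Thus the detectability threshold $d\mu^2=1$ of the observed SBM [12] does not govern this problem.

**Corollary 4.4 (All nodes observed).** *Suppose the blocks are hidden with constant $c$, and $s\le n^c$. Let $\mathcal C$ be a class of Borel subsets of $\mathbb R^{s+1}$ with VC dimension at most $n^{c/2}$. Then w.h.p., simultaneously for all $S\in\mathcal C$, the rule "label $v$ by $+1$ if and only if $R_v\in S$" is correct on a fraction $\frac12+o(1)$ of the $n$ nodes.*

The rule may therefore be chosen using all the data, and even the true labels.

The algorithm of [1], for two blocks and $s\ge3$, applies a common linear map to the snapshot values of each node, normalizes, and picks the nearer centroid. Its decision regions are described by a bounded number of quadratic inequalities, so their VC dimension is $O(s^2)$. When the blocks are hidden, it performs at chance for all $s\le n^{c/5}$.

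**Remark 4.5 (Comparison with eigenvectors).** Suppose $0<\gamma<1/2$, $1/\gamma$ is not an integer, and $|\mu|<\rho_J$. By Lemmas 2.1, 2.2(d) and 5.1 and Weyl's inequality, $L$ has polynomially many eigenvalues of modulus at least $\rho_J-o(1)$ on the giant component. Lemma 5.1 also gives $\|L\sigma-\mu\sigma\|=o(\sqrt n)$. Hence the span of these leading eigenvectors is asymptotically orthogonal to $\sigma$.

Since $\mu_*(\gamma)<\rho_J$, two snapshots still succeed on part of this range. As $\gamma\to0$, we have $1-\mu_*\sim\pi^2\gamma^2/2$ and $1-\rho_J\sim\pi^2\gamma^2/8$. Snapshots therefore need about half the degree that the leading eigenvectors need.

**Example 4.6.** Take $\gamma=0.22$ and $\mu=0.8$. Then $\mu_*\approx0.747$ and $\rho_J\approx0.924$. Algorithm 1 succeeds for $\tau$ between approximately $0.49$ and $2.02$. The blocks are hidden both before and after this window.

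### 4.2. Algorithm and proof ideas

After the stationary mode is removed, the blocks contribute about
$$\alpha=n^{-1/2}|\mu|^T$$
to each entry of a snapshot. Tails of length $j$ have density $n^{-j\gamma}$ and decay like $\rho_j^T$. The nearest one lies at distance $r$ from a typical node, where $d^r\approx n^{j\gamma}$, and each step attenuates its influence by a factor of order $d$. So the noise at a typical node is about
$$\beta=\max_{2\le j\le J}n^{-j\gamma}\rho_j^T,$$
with $\beta=0$ if $J\le1$. For $J\ge2$,
$$\alpha/\beta=n^{\Gamma(\tau)+o(1)}. \tag{4.1}$$

The root-mean-square noise has $n^{-j\gamma/2}$ in place of $n^{-j\gamma}$. Euclidean error bounds therefore miss the threshold, and we use $\|\cdot\|_{2,1}$ instead.

For the converse, large noise is not enough, because the variance of the noise could itself reveal the labels. We show that the noise at random nodes is nearly independent, and that its variances have the same empirical distribution in both blocks.

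## 5. Theoretical analysis

In Sections 5.1–5.3 we assume $\gamma>0$ and the conclusions of Lemma 2.2. By part (c) of that lemma, all heavy nodes lie in one component $\mathcal G$. By part (b), at most $n^{1-\gamma+o(1)}$ nodes are light. A subscript $\mathcal G$ denotes restriction to $\mathcal G$, padded with zeros.

### 5.1. A decomposition of the dynamics

Let $u$ be the unit vector proportional to $\sqrt{d_v}$ on $\mathcal G$ and zero elsewhere. Put $\widetilde L=L_{\mathcal G}-uu^\top$, so that $L_{\mathcal G}^t=uu^\top+\widetilde L^t$.

Let $\psi_v=\sigma_vu_v$ on heavy nodes and $\psi_v=0$ elsewhere, and put $M=\mu\psi\psi^\top$. Let $F_j$ be the direct sum of the blocks $L_{KK}$ over traps $K\subset\mathcal G$ of size $j$, and let $F=\sum_{j=2}^JF_j$. Define $E$ by
$$\widetilde L=M+F+E.$$
The product of any two distinct matrices among $M,F_2,\dots,F_J$ is zero.

For $B$ supported on $\mathcal G$, let $\|B\|_\star$ be the least $z$ with $|B|u\le zu$ and $|B|^\top u\le zu$. Absolute values and inequalities are entrywise here. This norm is submultiplicative, and it dominates $\|B\|$ by Schur's test. The row and column sums of $|B|$ are at most $\sqrt\Delta\,\|B\|_\star$.

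**Lemma 5.1.** *With $\varepsilon=C\ln d/\sqrt d$, each of $\|u-\mathbf 1/\sqrt n\|$, $\|\psi-\sigma/\sqrt n\|$ and $\|E\|$ is at most $\varepsilon$. Moreover,*
$$\|M\|_\star\le|\mu|,\qquad\|E\|_\star\le3,\qquad\|F_j^r\|_\star\le C\rho_j^r\quad(r\ge1).$$

*Proof.* Applying Lemma 2.2(a) to the vector $\mathbf 1$ gives $\sum_v(d_v-d)^2\le Cnd$. Hence $\sum_v(\sqrt{d_v}-\sqrt d)^2\le Cn$. Together with the bound on the number of light nodes, this gives the estimates for $u$ and $\psi$.

Let $q_v=\sqrt{d/(nd_v)}$ on heavy nodes and $q_v=0$ elsewhere, and let $q'_v=\sigma_vq_v$. On heavy nodes, $(\sqrt{d/d_v}-1)^2\le(d_v-d)^2/(\theta d)$. So $\|q-\mathbf 1/\sqrt n\|=O(\theta^{-1/2})$.

By Lemma 2.2(a), the heavy–heavy block of $L$ is within $C\sqrt d/\theta$ of $qq^\top+\mu q'q'^\top$. It is therefore within $O(\sqrt d/\theta)$ of $uu^\top+M$.

For $x$ supported on light nodes, Cauchy–Schwarz gives
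$$\sum_{v\text{ heavy}}(Lx)_v^2\le\frac J\theta\sum_{v\text{ heavy}}\sum_{w\sim v}\frac{x_w^2}{d_w}\le\frac J\theta\|x\|^2 .$$
The light–light block of $L_{\mathcal G}$ is $F$. This proves the bound on $\|E\|$.

The matrices $L_{\mathcal G}-F$, $uu^\top$ and $\psi\psi^\top$ have $\star$-norm at most one, which gives the bounds for $M$ and $E$.

Finally, let $K\subset\mathcal G$ be a trap of size $j$, and let $h=(\sqrt{d_v})_{v\in K}$. The entries of $L_{KK}h$ are at most $j$. By Lemma 2.1, those of $(L_{KK})^rh$ are at most $j^{3/2}\rho_j^{r-1}$. Since $h_v\ge1$, the last bound follows. ∎

### 5.2. Bounding the noise at a typical node

Set
$$\kappa=1-J\gamma\ge0,\qquad r_j=\lfloor(j\gamma+\kappa/4)\ln n/\ln d\rfloor .$$
A step of a walk is *internal* if it joins two light nodes. A walk of length $T$ is *admissible* if, for some $2\le j\le J$:

- the largest trap in which it takes an internal step has size $j$;
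- at most $r_j$ of its steps are not internal.

Let $W_{vw}$ be the sum, over admissible walks from $v$ to $w$, of the product of the entries of $L$ along the walk. This defines $W$ for every graph, and $0\le W\le L^T$ entrywise.

**Lemma 5.2.** *There are $\lambda=\mu+o(1)$ and a unit vector $\phi$ with $\|\phi-\sigma/\sqrt n\|=o(1)$ such that*
$$n^{-1}\|\widetilde L^T-\lambda^T\phi\phi^\top\|_{2,1}\le\varepsilon^T+n^{o(1)}(\beta+n^{-\gamma}\alpha), \tag{5.1}$$
$$n^{-2}\|\widetilde L^{2T}\|_{1,1}\le\varepsilon^{2T}+n^{o(1)}(\alpha^2+n^{-\kappa}\beta^2), \tag{5.2}$$
$$n^{-1}\|\widetilde L^T-W_{\mathcal G}\|_{2,1}\le\varepsilon^T+n^{o(1)}(\alpha+n^{-\kappa/8}\beta). \tag{5.3}$$

*Proof.* For $t\in\{T,2T\}$, expand $\widetilde L^t$ into words in the letters $M,E,F_2,\dots,F_J$.

*Words with no $F_j$.* These sum to $(M+E)^t$. By the Weyl and Davis–Kahan inequalities, $M+E$ has an eigenpair $(\lambda,\phi)$ as stated, and its other eigenvalues have modulus at most $\varepsilon$. Thus
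$$\|(M+E)^t-\lambda^t\phi\phi^\top\|\le\varepsilon^t.$$
Also $|\lambda|^t=n^{o(1)}|\mu|^t$, $\|\phi\phi^\top\|_{2,1}\le\sqrt n$ and $\|\phi\phi^\top\|_{1,1}\le n$. So these words respect all three bounds.

*Counting the other words.* The *depth* of a word is the largest $j$ for which $F_j$ occurs in it. Let $k$ be its number of letters $E$, and put $k_0=\ln n/\sqrt{\ln d}$. The words with $k>k_0$ have total spectral norm at most $(J+2)^t\varepsilon^{k_0}=n^{-\omega(1)}$. This is negligible, since $\alpha\ge n^{-O(1)}$.

We also discard words in which two distinct letters other than $E$ are adjacent, since they vanish. A remaining word is specified by the positions of its $k\le k_0$ letters $E$ and one letter for each of the $k+1$ gaps. Since $t=O(\ln n)$ and $k_0=o(\ln n)$, there are $n^{o(1)}$ such words. It suffices to bound each of them.

*Three bounds for a word $B$ of depth $j$.* Give weight $3$ to each $E$, weight $|\mu|$ to each $M$, and weight $C\rho_i^r$ to each maximal run $F_i^r$. Let $z$ be the product of the weights. Then $z\le n^{o(1)}(\rho_j^t+|\mu|^t)$. If $B$ contains no $M$, then $z\le n^{o(1)}\rho_j^t$.

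Let $\Pi$ be the coordinate projection onto the traps of size $j$ in $\mathcal G$. Inserting $\Pi$ after a run of $F_j$ does not change $B$. The row and column sum bounds for the two resulting factors give
$$\|B\|_{1,1}\le\Delta N_jz. \tag{5.4}$$

Suppose $B$ contains $M$. Up to transposition, $B=\mu B_1\Pi B_2\psi\psi^\top B_3$. Since $|\psi|\le u$,
$$\|\Pi B_2\psi\|\le\|B_2\|_\star\|\Pi u\|\le\|B_2\|_\star\sqrt{N_j/n}.$$
As $B$ has rank at most one,
$$\|B\|_{2,1}\le\sqrt n\,\|B\|_F\le\sqrt{N_j}\,z. \tag{5.5}$$

If $B$ contains no $M$, we use the fact that its rank is at most $N_j$:
$$\|B\|_{2,1}\le\sqrt{nN_j}\,\varepsilon^k\rho_j^{t-k}. \tag{5.6}$$

*Conclusion.* Take $t=T$. By (5.5), a word containing $M$ satisfies
$$n^{-1}\|B\|_{2,1}\le n^{o(1)}(n^{-\kappa/2}\beta+n^{-\gamma}\alpha).$$
By (5.4), any other word satisfies $n^{-1}\|B\|_{2,1}\le n^{o(1)}\beta$. This proves (5.1).

For $t=2T$, (5.4) gives $n^{-2}\|B\|_{1,1}\le n^{-1-j\gamma+o(1)}(\rho_j^{2T}+\mu^{2T})$. Since $1+j\gamma\ge2j\gamma+\kappa$, this proves (5.2).

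For (5.3), only the words without $M$ remain to be treated. If $k>r_j$, then $\varepsilon^k\le n^{-(j\gamma+\kappa/4)/2+o(1)}$, and (5.6) gives $n^{-1}\|B\|_{2,1}\le n^{-\kappa/8+o(1)}\beta$.

If $k\le r_j$, substitute $E=(L_{\mathcal G}-F)-uu^\top-M$ and expand into $3^k=n^{o(1)}$ terms. The proof of (5.5) applies to every term containing $uu^\top$ or $M$, with $z\le n^{o(1)}\rho_j^T$. Each such term contributes at most $n^{-\kappa/2+o(1)}\beta$. The terms in which every $E$ is replaced by $L_{\mathcal G}-F$ sum exactly to $W_{\mathcal G}$. ∎

### 5.3. Proof of Theorem 4.1(a)

The lower bound on $T$ gives $\varepsilon^T/\alpha=\sqrt n\,d^{-(1/2-o(1))T}\le n^{-c}$. By (4.1), also $\beta\le n^{-c}\alpha$. So the right side of (5.1) is $o(|\lambda|^T/\sqrt n)$.

Conditionally on $A$, we have $\mathbb E\|Bx_0^{(i)}\|_1\le\|B\|_{2,1}$ for every matrix $B$. Put $g_i=u^\top x_0^{(i)}$ and $h_i=\phi^\top x_0^{(i)}$. By Markov's inequality and the approximations of $u$ and $\phi$, w.h.p. all but $o(n)$ nodes satisfy
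$$x_T^{(i)}(v)/u_v=g_i+\lambda^T\big(h_i\sigma_v+o(1)\big),\qquad i=1,2,$$
with a uniform error term.

The pair $(g_i,h_i)$ differs from $n^{-1/2}(\mathbf 1^\top x_0^{(i)},\sigma^\top x_0^{(i)})$ by a vector tending to zero in probability. Hence $(g_1,h_1,g_2,h_2)$ converges in law to a standard Gaussian vector. Since $\lambda^T\to0$, on the same nodes
$$\frac{x_T^{(1)}(v)}{x_T^{(2)}(v)}=\frac{g_1}{g_2}+\lambda^T\Big(\frac{h_1g_2-h_2g_1}{g_2^2}\,\sigma_v+o(1)\Big).$$
The limiting law of the coefficient of $\sigma_v$ has no atom at zero. So w.h.p. sorting separates these nodes by block. The blocks are balanced, and a sample of $m\to\infty$ nodes is asymptotically balanced and contains $o(m)$ exceptional nodes. The claim follows. ∎

By the central limit theorem, this proof also covers i.i.d. initial entries with any fixed law of mean zero and variance one.

### 5.4. A criterion for hidden blocks

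We now allow any $\gamma\ge0$. Write $A-e$ for the graph with edge $e$ deleted.

**Lemma 5.3.** *Let $B=L^T$, or, if $\gamma>0$, possibly $B=\widetilde L^T$. Let $y_v(A)\in[0,1]$ be statistics that commute with relabelings of the nodes. Let $b$ be deterministic with $n^{-O(1)}\le b\le1$, and put*
$$I_e=\sum_v\min\{1,|y_v(A)-y_v(A-e)|/b\}.$$
*The blocks are hidden if, for some $c_0\in(0,1)$:*

*(i) w.h.p., all but $n^{1-c_0}$ nodes satisfy $y_v\ge b$ and $\big|\|B_v\|-y_v\big|\le n^{-c_0}b$;*

*(ii) w.h.p., $\|B^2\|_{1,1}\le n^{2-c_0}b^2$;*

*(iii) $\mathbb E\sum_{e\in A}I_e^2\le n^{2-c_0}$.*

*Proof.* Let $\delta=n^{-c_0/8}$ and $m,s\le n^{c_0/16}$. Consider the grid $b(1+\delta)^l$, $l\ge0$. For each sampled node, independently round $\max\{y_v,b\}$ to one of the two adjacent grid points, without bias. Call the result $\hat y_v$, and call $(d_v,\hat y_v)$ the *type* of the node. The probability $f_l(y_v)$ of obtaining the $l$th grid point is a $(\delta b)^{-1}$-Lipschitz function of $y_v$.

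*Step 1: types are nearly independent of labels.* Put
$$G_{q,l}=\frac1n\sum_v\sigma_v\mathbf 1\{d_v=q\}f_l(y_v).$$
Given $A$, the joint law of the type and label of one random node is at total variation distance $\frac12\sum_{q,l}|G_{q,l}|$ from the product of its marginals.

A permutation exchanging the two blocks preserves the law of $A$, so $\mathbb EG_{q,l}=0$. Deleting $e$ changes $G_{q,l}$ by at most $(2+I_e/\delta)/n$. For independent Bernoulli edges, the Efron–Stein inequality gives
$$\operatorname{Var}G\le\mathbb E\sum_{e\in A}\big(G(A)-G(A-e)\big)^2 .$$
By (iii), $\operatorname{Var}G_{q,l}=O(d/n+\delta^{-2}n^{-c_0})=O(\delta^6)$.

A degree above $\ln^2n$ occurs with probability $n^{-\omega(1)}$, and there are $O(\delta^{-1}\ln^3n)$ other types. So for $m$ sampled nodes, the expected distance from conditional independence is $O(m\delta^2\ln^3n)=o(1)$. The sampled labels are uniform given $A$. Hence they are asymptotically independent of the pair consisting of $A$ and the sampled types.

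*Step 2: records can be simulated from $A$ and the types.* W.h.p. all sampled nodes satisfy the inequalities in (i). By (ii) and Markov's inequality, w.h.p.
$$\sum_{i\ne i'}|(B^2)_{v_iv_{i'}}|\le\delta b^2.$$
Condition on $A$, the sample and the roundings, on these events. Each snapshot, restricted to the sample, is centered Gaussian with covariance $\Sigma+Q$, where $\Sigma_{ii'}=(B^2)_{v_iv_{i'}}$.

If $B=L^T$, then $Q=0$. If $B=\widetilde L^T$, then the sampled nodes lie in $\mathcal G$, because their rows of $B$ are nonzero, and $Q_{ii'}=u_{v_i}u_{v_{i'}}$. In both cases $Q$ is positive semidefinite and is determined by $A$ and the sampled degrees.

Let $\Sigma_0=\operatorname{diag}(\hat y_{v_i}^2)$. Then
$$\|\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}-I\|_F=O(\sqrt m\,\delta),$$
so the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,\Sigma_0)$ is $O(m\delta^2)$. Adding an independent $N(0,Q)$ vector cannot increase it. By Pinsker's inequality, replacing $\Sigma$ by $\Sigma_0$ in all $s$ snapshots changes their law by $O(\sqrt{sm}\,\delta)=o(1)$.

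After this replacement, the records are generated from $A$, the types and independent randomness. Step 1 completes the proof. ∎

### 5.5. Early times and sublogarithmic degrees

**Lemma 5.4.** *If for some $c>0$, w.h.p. $\|(L^T)_v\|\ge n^{-1/2+c}$ for all $v$, then the blocks are hidden.*

*Proof.* Apply Lemma 5.3 with $B=L^T$, $y_v=\|B_v\|$ and $b=n^{-1/2+c}$. Condition (i) is the hypothesis. Condition (ii) follows from $\|L^{2T}\|_{1,1}\le n\sqrt\Delta$.

Let $L_e$ be the normalized adjacency matrix of $A-e$. It differs from $L$ in at most $4(\Delta+1)$ entries, each by at most one. Telescoping and the row sum bounds give
$$bI_e\le\|L^T-L_e^T\|_{1,1}\le4T\Delta(\Delta+1).$$
When $\Delta\le\ln^2n$, it follows that $\sum_eI_e^2\le n^{1+o(1)}/b^2=n^{2-2c+o(1)}$. The complementary event has probability $n^{-\omega(1)}$, and always $\sum_eI_e^2\le n^4$. This proves (iii). ∎

If the random walk from $v$ lies in a set $U$ at time $T$ with probability at least $1/2$, then Cauchy–Schwarz gives
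$$\|(L^T)_v\|\ge\big(2\sqrt{\Delta|U|}\big)^{-1}. \tag{5.7}$$

*Proof of Theorem 4.1(b).* At time $T$ the walk is supported on at most $\Delta^T$ nodes, and w.h.p. $\Delta^T\le(Cd)^T\le n^{1-c}$. Apply (5.7) and Lemma 5.4. ∎

**Lemma 5.5.** *Let $\gamma\ge0$. Fix $j\ge2$ and $\eta>0$ with $j\gamma+\eta<1$. Then w.h.p., for all $v$,*
$$\|(L^T)_v\|\ge n^{-j\gamma-\eta-o(1)}\rho_j^T.$$

*Proof.* To *expose* a node is to reveal all its edges. A node is *fresh* if it is neither exposed nor adjacent to an exposed node. Expose $v$, and then perform up to $\lfloor n^{j\gamma+\eta}\rfloor$ rounds as follows. We abort if an exposed node has degree above $\ln^2n$, which has probability $n^{-\omega(1)}$.

Let $U$ be the set of exposed nodes. If the walk from $v$ stays in $U$ through time $T$ with probability at least $1/2$, stop. Otherwise there are $w\notin U$ and $t\le T$ such that the walk first leaves $U$ at time $t$, through $w$, with probability at least $(2T|U|\ln^2n)^{-1}$. The alternative that holds, and such a pair $(w,t)$, can be read from the exposed edges.

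Expose $w$. If it has a previously fresh neighbor, call the first one $w_1$ and expose it. For $i<j$, if $w_i$ has exactly one further neighbor and that neighbor was fresh, call it $w_{i+1}$ and expose it. The round succeeds, and we stop, if this produces a tail of length $j$ at $w$.

Each round exposes at most $j+1$ nodes, so all but $o(n)$ nodes remain fresh. Edges between unexposed nodes are independent of the past. Since $d\ge1$, each round succeeds with conditional probability at least $ce^{-jd}=n^{-j\gamma-o(1)}$. The probability that all rounds are performed and fail is therefore $n^{-\omega(1)}$, which permits a union bound over $v$.

Throughout, $|U|=O(n^{j\gamma+\eta})$. If we stopped because the walk stays in $U$, then (5.7) gives the claim. If a round succeeded, then nonnegativity, $\|L\|\le1$ and Lemma 2.1 give
$$\|(L^T)_v\|\ge(L^t)_{vw}\|(L^{T-t})_w\|\ge(L^t)_{vw}\|(L^{T+1})_w\|\ge(L^t)_{vw}L_{ww_1}c_j\rho_j^T .$$
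The right side is at least $n^{-j\gamma-\eta-o(1)}\rho_j^T$. ∎

*Proof of Theorem 4.3.* Choose $j$ with $\tau\ln(1/\rho_j)<1/8$, and take $\eta=1/8$. Apply Lemmas 5.5 and 5.4. ∎

### 5.6. Proof of Theorem 4.1(c)

If $\tau=0$, then $\Gamma(0)=2\gamma-\frac12<0$. Lemma 5.5 with $j=2$ and small $\eta$, followed by Lemma 5.4, gives the result.

Assume $\tau>0$. Then $\varepsilon^T=n^{-\omega(1)}$ and $r_J=o(T)$. Since $1/\gamma$ is not an integer, $\kappa>0$. We apply Lemma 5.3 with
$$B=\widetilde L^T,\qquad y_v=\|W_v\|,\qquad b=n^{-2\eta}\beta,\qquad \eta=\tfrac1{10}\min\{\kappa/8,-\Gamma(\tau)\}.$$

*Conditions (i) and (ii).* Let $j$ attain the maximum defining $\beta$. Let $U$ be the set of heavy nodes that carry a tail of length $j$. Each such tail is a trap of size $j$.

Let $U'$ be the set of heavy nodes with no heavy path to $U$ of length at most $(j\gamma+\eta)\ln n/\ln d$. Lemma 2.2(c) and (d) imply $|U'|\le n^{1-\eta+o(1)}$.

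From any other heavy node $v$, consider the walks that follow such a path, of length $r$ say, enter the tail, and stay there. These walks are admissible. By Lemma 2.1,
$$y_v\ge\Delta^{-r-1}c_j\rho_j^{T-r-1}\ge n^{-\eta-o(1)}\beta\ge b.$$

By (4.1) and (5.3), $n^{-1}\|B-W_{\mathcal G}\|_{2,1}\le n^{-8\eta+o(1)}b$. Markov's inequality now gives (i) for any $c_0<\min\{\eta,\gamma\}$. Likewise, (5.2) gives $\|B^2\|_{1,1}\le n^{2-16\eta+o(1)}b^2$, which implies (ii).

*Condition (iii).* A *cluster* is a component of the subgraph of $A$ induced by nodes of degree at most $\theta+1$. Every trap of $A$, and of each $A-e$, lies in a cluster.

By Chernoff's bound and (A.1) below, with probability $1-O(n^{-5})$ all degrees are at most $Cd$ and all clusters have at most $C$ nodes. The complementary event is negligible, since $\sum_eI_e^2\le n^4$.

Contract each cluster to a point. The resulting graph has degrees $O(d)$. A *route* is a walk in this graph which, for some $2\le j\le J$, has at most $r_j$ steps and visits a cluster with at least $j$ nodes.

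A walk that is admissible in $A$ or in $A-e$ becomes a route when its steps inside clusters are erased. Suppose that this route avoids the images of both endpoints of $e$. Then the degrees and traps along the walk are the same in both graphs, and so are its weight and its admissibility. Hence $y_v(A)\ne y_v(A-e)$ only if some route starts at the image of $v$ and visits the image of an endpoint of $e$.

This has two consequences. First,
$$\max_eI_e\le(Cd)^{r_J+1}=n^{1-3\kappa/4+o(1)}.$$
Second, each route accounts for $n^{o(1)}$ pairs $(v,e)$. If $N_j^+$ is the number of clusters with at least $j$ nodes, then
$$\sum_eI_e\le n^{o(1)}\sum_{j=2}^JN_j^+(Cd)^{r_j}.$$
By (A.1), the right side has expectation at most $n^{1+\kappa/4+o(1)}$. Thus $\mathbb E\sum_eI_e^2\le n^{2-\kappa/2+o(1)}$, which implies (iii). ∎

### 5.7. Proofs of the corollaries

*Proof of Corollary 4.2.* If $\gamma>1/4$, then $\Gamma(0)>0$, and Theorem 4.1(a) applies.

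Let $\gamma\le1/4$, so that $2\le i<i+1\le J$. Averaging the terms $j=i$ and $j=i+1$ in the definition of $\Gamma$, with weights $1-p$ and $p$, gives
$$\Gamma(\tau)\le\tau\ln(|\mu|/\mu_*).$$
At $\tau=\gamma/\ln(\rho_{i+1}/\rho_i)$ these two terms coincide. They are then minimal, because $j\mapsto-\ln\cos(\pi/2j)$ is convex. So equality holds at this $\tau$, which proves the positive statement.

Under the hypotheses of the negative statement, $\Gamma(\tau)<0$ for $\tau>0$. Also $\gamma\ne1/4$, so $\Gamma(0)=2\gamma-\frac12<0$. Theorem 4.1(c) applies. ∎

*Proof of Corollary 4.4.* The accuracy of the rule given by $S$ is $\frac12+\frac1n\sum_v\sigma_v\mathbf 1_S(R_v)$. With $m=\lfloor n^c\rfloor$, Jensen's inequality gives
$$\mathbb E\sup_S\Big|\frac1n\sum_v\sigma_v\mathbf 1_S(R_v)\Big|\le\mathbb E\sup_S\Big|\frac1m\sum_{i\le m}\sigma_{v_i}\mathbf 1_S(R_{v_i})\Big|.$$
As usual, we take these suprema to be measurable. By Definition 3.1, we may replace the labels on the right by independent random signs at cost $o(1)$. The Sauer–Shelah lemma and Hoeffding's inequality bound the result by $O\big(\sqrt{n^{c/2}\ln m/m}\big)=o(1)$. ∎

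## 6. Discussion

In sparse networks, the trade-off in the observation time discussed in [1] becomes a phase transition. Short tails determine when the window opens, and longer tails determine when it closes. The simulations in [1] have $d$ well above $\ln n$, where traps are absent, so this mechanism does not explain the late-time decline seen there.

Our results leave open the boundary cases $\Gamma(\tau)=0$ and $T\sim\ln n/\ln d$, and part (c) of Theorem 4.1 for integer $1/\gamma$. We make no claim about times $T\gg\ln n$.

When all $n$ nodes are observed, the converse covers only the rules of Corollary 4.4. It does not exclude, for instance, methods that first reconstruct edges by comparing all pairs of records. Extensions to more blocks and to other graph filters also remain open.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 2.1

This is a discrete analogue of Nicaise's inequality for metric graphs [13].

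On a tail, numbered from its leaf, the positive vector $\cos((i-1)\pi/2j)$, $1\le i\le j$, is an eigenvector of $P_{KK}$ with eigenvalue $\rho_j$. So $\rho_j$ is the Perron eigenvalue of the similar matrix $L_{KK}$. Projecting a row of $(L_{KK})^t$ onto the Perron vector gives the lower bound.

For general $K$, deleting all but one outgoing edge can only increase the entries of $L_{KK}$. So assume there is just one, and root the tree at its outer endpoint $o$. Write $v^-$ for the parent of $v$.

Let $f>0$ be the Perron vector of $P_{KK}$, with eigenvalue $\nu<1$, and put $f(o)=0$. Summing
$$(1-\nu)d_wf(w)=\sum_{w'\sim w}(f(w)-f(w'))$$
over the subtree rooted at $v$ shows that $f(v)>f(v^-)$.

Order the values as $f_1\ge\dots\ge f_j>f_{j+1}=0$. The parent of the $i$th node then has value in $[0,f_{i+1}]$. Therefore
$$1-\nu=\frac{\sum_{v\in K}(f(v)-f(v^-))^2}{\sum_{v\in K}(f(v)^2+f(v^-)^2)}\ge\frac{\sum_{i\le j}(f_i-f_{i+1})^2}{\sum_{i\le j}(f_i^2+f_{i+1}^2)}\ge1-\rho_j .$$
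The last step holds because the second fraction is a Rayleigh quotient for the tail. ∎

### A.2. Proof of Lemma 2.2

(a) The degree bound follows from Chernoff's inequality. For the norm bound we use [14, Theorem 5.2]: if the edges are independent with probabilities at most $d'/n$, where $d'\ge c\ln n$, then $\|A-\mathbb EA\|\le C(c,r)\sqrt{d'}$ with probability at least $1-n^{-r}$. Take $d'=2d$. The missing diagonal has norm $O(d/n)$.

(b) Fix $q\ge j\ge1$ and a set $K$ of $q$ nodes. The numbers of edges from its nodes to $K^c$ are independent of each other and of the edges inside $K$. By Chernoff's bound, each is at most $\theta+1$ with probability at most $e^{-d(1-o(1))}$. The set $K$ is connected with probability $O((d/n)^{q-1})$. Hence
$$\mathbb E\,\#\{\text{connected $q$-sets with at least $j$ nodes of degree}\le\theta+1\}\le n^{1-j\gamma+o(1)}. \tag{A.1}$$
Requiring a cycle multiplies this bound by $n^{-1+o(1)}$. All claims in (b) follow from Markov's inequality and $(J+1)\gamma>1$.

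(c) Let $U^+$ be the set of heavy neighbors of a nonempty heavy set $U$. By (a) and (b),
$$(\theta-J)|U|\le\mathbf 1_U^\top A\mathbf 1_{U^+}\le\frac{2d}n|U||U^+|+C\sqrt{d|U||U^+|}.$$
So $|U^+|\ge c\min\{n/\ln d,\ |U|d/\ln^2d\}$. Iterating, we reach $cn/\ln d$ heavy nodes within $1+(1+o(1))\ln(n/|U|)/\ln d$ steps. The same applies to $U'$.

Any two sets $V,V'$ of at least this size are joined by an edge, because (a) gives
$$\mathbf 1_V^\top A\mathbf 1_{V'}\ge(1-|\mu|)\frac dn|V||V'|-C\sqrt{d|V||V'|}>0 .$$

(d) Let $X$ count the sequences $(w,w_1,\dots,w_j)$ that form tails. A given sequence does so with probability $\Theta((d/n)^je^{-jd})$. Thus $\mathbb EX=n^{1-j\gamma+o(1)}\to\infty$.

For two disjoint sequences, the joint probability is $1+O(d/n)$ times the product of the individual probabilities. Distinct tails of length $j$ have distinct leaves. So two that intersect form a connected set with at least $j+1$ light nodes, and by (A.1) the expected number of such pairs is $o(\mathbb EX)$. Chebyshev's inequality gives $X\ge\mathbb EX/2$ w.h.p.

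By (A.1) again, w.h.p. only $o(\mathbb EX)$ tails have a light node $w$. By (b), each node carries at most $J$ tails of length $j$. The claim follows. ∎
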